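\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\pe}{\overline{p}_{e}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\Igmi}{I_{\mathrm{GMI}}}

\begin{document}

\title{An Elementary Derivation of the\\ Random-Coding Prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the bounds of Altu\u{g} and Wagner,
and of Scarlett, Martinez and Guill\'en i F\`abregas, on the prefactor
for i.i.d.\ random coding. The setting is a discrete memoryless channel,
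a decoding metric with the same zeros as the channel, and a rate below
the generalized mutual information. The proof rests on one application
of the Cauchy--Schwarz inequality, uses no limit theorem, and holds at
every block length. In the regular case, it requires Gallager's parameter
$s$ to have a positive optimal value. This condition is automatic under
maximum-likelihood decoding. It is missing from the published statement
for mismatched decoding, which is shown to be false at every positive
rate where the condition fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

The random-coding bound of Fano \cite{Fano} and Gallager
\cite[Ch.~5]{Gallager} states that a random code of length $n$ and rate
$R$ for a discrete memoryless channel (DMC) has error probability at most
$\alpha(n,R)e^{-nE_r(R)}$, where $E_r$ is the random-coding exponent and
the prefactor $\alpha(n,R)$ is bounded. For most channels, the prefactor
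can be made to decay polynomially.

Such improvements were found by Elias \cite{Elias} and Dobrushin
\cite{Dobrushin} for symmetric channels, and by Gallager \cite{Tight} at
low rates. Altu\u{g} and Wagner \cite{AW} treated general DMCs. Scarlett,
Martinez and Guill\'en i F\`abregas \cite{SMG} gave a shorter proof that
also covers mismatched decoding. Later work identified the constant
factors by means of saddlepoint expansions and local limit theorems
\cite{SMGJournal,SMGSaddle,Honda1,Honda2,Font}.

The simplest proof that we know of is that of \cite{SMG}. It starts from
the random-coding union (RCU) bound and twice applies a consequence of
the Berry--Esseen theorem \cite[Lemma~47]{PPV}, each time after a change
of measure and a variance calculation. The first application is valid
only on a set of good output sequences. The other sequences are removed
using the method of types, the Karush--Kuhn--Tucker conditions for a
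convex program, and the ensemble tightness of the exponent.

In this paper, we keep from \cite{SMG} the RCU bound and the plan of
gaining a square-root factor twice, and we replace the rest by two
observations. First, Markov's inequality improves by a factor of order
$1/\sqrt{k+1}$ for a product containing $k$ non-degenerate i.i.d.\
factors, and this follows in a few lines from symmetry and the
Cauchy--Schwarz inequality. Second, both gains can be obtained
\emph{conditionally on the output sequence}, from the positions holding a
single fixed output letter. No sequence then has to be discarded, and all
that remains is the mean of $1/(N+1)$ for a binomial variable $N$. The
resulting proof, in Section~\ref{sec:proof}, is self-contained and gives
explicit constants.

The statement of \cite[Thm.~1]{SMG} needs one correction. Its proof in
the regular case takes the optimal value of a parameter $s$ to be
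positive, which can fail for a mismatched decoder when the channel has
zeros. We make this hypothesis explicit, and show separately that the
bound claimed in \cite{SMG} is false at every positive rate where the
hypothesis fails. Our proof thus covers every case in which that theorem
is true.

\subsection{Notation}

Bold symbols denote sequences of length $n$, and $x_j$ is the $j$-th
entry of $\bx$. We write $Q^n$, $W^n$ and $q^n$ for the $n$-fold products
of $Q$, $W$ and $q$, $[t]^+$ for $\max\{t,0\}$, and $\ind\{\cdot\}$ for
an indicator. Logarithms are natural, and $O(\cdot)$, $o(\cdot)$ and
$\Omega(\cdot)$ have their usual meanings as $n\to\infty$.

\section{Statement of Main Result}\label{sec:main}

Consider a DMC $W(y|x)$ with finite alphabets $\mathcal{X}$ and
$\mathcal{Y}$, and a decoding metric $q(x,y)\ge0$ satisfying
\begin{equation}
q(x,y)=0\iff W(y|x)=0.\label{eq:zeros}
\end{equation}
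For an input distribution $Q$, we draw $M=\lceil e^{nR}\rceil$ codewords
independently from $Q^n$; rounding down instead would change nothing
below. A uniformly chosen codeword is sent. On receiving $\by$, the
decoder selects a message whose codeword $\bx$ maximizes $q^n(\bx,\by)$,
breaking ties uniformly at random. The choice $q(x,y)=W(y|x)$ gives
maximum-likelihood (ML) decoding. We write $\pe$ for the error
probability averaged over the codebook.

Let $(X,Y,\overline{X})\sim Q(x)W(y|x)Q(\overline{x})$. For $s\ge0$ and
$Q(x)W(y|x)>0$, define
\begin{equation}
i_s(x,y)\triangleq-\log\sum_{\overline{x}}Q(\overline{x})
\bigg(\frac{q(\overline{x},y)}{q(x,y)}\bigg)^{s}.\label{eq:is}
\end{equation}
The exponent and the generalized mutual information of Kaplan and Shamai
\cite{KS} are given by
\begin{align}
E_0(Q,\rho,s)&\triangleq-\log\EE\big[e^{-\rho i_s(X,Y)}\big],\\
E_r(Q,R)&\triangleq\max_{\rho\in[0,1]}\,\sup_{s\ge0}\,
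E_0(Q,\rho,s)-\rho R,\label{eq:Er}\\
\Igmi(Q)&\triangleq\sup_{s\ge0}\EE[i_s(X,Y)].
\end{align}
In \eqref{eq:is} we take $0^0=0$, so that $i_s$ is continuous at $s=0$.
The convention $0^0=1$ gives the same suprema, since it only replaces
$i_0\ge0$ by zero.

The critical rate $\Rcr(Q)$ is the largest rate at which $\rho=1$ is
optimal in \eqref{eq:Er}. We write $\hat\rho=\hat\rho(Q,R)$ for an
optimal $\rho$, with $\hat\rho=1$ for $R\le\Rcr(Q)$ and $\hat\rho<1$
otherwise.

Following \cite{SMG}, we call $(W,q,Q)$ \emph{regular} if there are
letters $x,\overline{x},y^*$ such that
\begin{equation}
\begin{gathered}
Q(x)Q(\overline{x})W(y^*|x)W(y^*|\overline{x})>0,\\
q(x,y^*)\ne q(\overline{x},y^*),
\end{gathered}\label{eq:regular}
\end{equation}
and \emph{irregular} otherwise. The hypothesis mentioned in
Section~\ref{sec:intro} is that
\begin{equation}
\sup_{s\ge0}E_0(Q,\hat\rho,s)\text{ is attained at some }s>0.
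\label{eq:pos}
\end{equation}

\begin{thm}\label{thm:main}
Let $(W,q)$ satisfy \eqref{eq:zeros}, let $Q$ be any input distribution,
and let $0\le R<\Igmi(Q)$. There is a constant $K=K(W,q,Q,R)$ such that
\begin{equation}
\pe\le\alpha(n,R)e^{-nE_r(Q,R)}\label{eq:main}
\end{equation}
for all $n\ge1$, with the following prefactors. If $(W,q,Q)$ is regular
and \eqref{eq:pos} holds, then
\begin{equation}
\alpha(n,R)=\begin{cases}
Kn^{-\frac12(1+\hat\rho)} & R>\Rcr(Q)\\
Kn^{-\frac12} & R\le\Rcr(Q).
\end{cases}\label{eq:alphaReg}
\end{equation}
In all other cases, including the irregular case,
\begin{equation}
\alpha(n,R)=\begin{cases}
Kn^{-\frac12} & R>\Rcr(Q)\\
1 & R\le\Rcr(Q).
\end{cases}\label{eq:alphaIrr}
\end{equation}
\end{thm}
\begin{IEEEproof}
The proof occupies Section~\ref{sec:proof}.
\end{IEEEproof}

Condition \eqref{eq:pos} holds under ML decoding, where H\"older's
inequality shows that $s=1/(1+\hat\rho)$ is optimal
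\cite[Ex.~5.6]{Gallager}. It also holds for every metric when $W$ has no
zeros, because then $E_0(Q,\hat\rho,0)=0$, whereas the supremum is
positive and attained (Lemma~\ref{lem:par} below). The latter argument is
applied to all channels in \cite{SMG}, where \eqref{eq:alphaReg} is
accordingly asserted for all regular triples. When $W$ has zeros,
however, the limit of $E_0(Q,\hat\rho,s)$ as $s\downarrow0$ can be
positive.

For a counterexample, let $\mathcal{X}=\mathcal{Y}=\mathbb{Z}_3$, let $Q$
be uniform, and set
\begin{gather*}
W(x|x)=W(x+1|x)=\tfrac12,\\
q(x,x)=1,\quad q(x,x+1)=2,\quad q(x,x+2)=0.
\end{gather*}
This triple is regular and satisfies \eqref{eq:zeros}. By Jensen's
inequality,
\begin{align*}
E_0(Q,\rho,s)&\le\rho\,\EE[i_s(X,Y)]\\
&=\rho\log\frac{3}{2^{s/2}+2^{-s/2}}\le\rho\log\frac32,
\end{align*}
with equality at $s=0$. Hence $\Rcr(Q)=\Igmi(Q)=\log\frac32$, and
$E_r(Q,R)=\log\frac32-R$ for $0<R<\log\frac32$. Each incorrect codeword
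is compatible with the output with probability $(2/3)^n$. All compatible
codewords have the same likelihood, so any decoder errs with probability
at least $\frac12$ when there are two or more. Therefore
\[
\pe\ge\tfrac12\Big(1-\big(1-(\tfrac23)^n\big)^{M-1}\Big)
=\big(\tfrac12+o(1)\big)e^{-nE_r(Q,R)},
\]
which rules out the prefactor $K/\sqrt n$.

The next result, which is not used in proving Theorem~\ref{thm:main},
shows that \eqref{eq:pos} cannot be weakened at any positive rate. At
$R=0$ we have $\pe=0$, and every bound is trivial.

\begin{prop}\label{prop:sharp}
In the setting of Theorem~\ref{thm:main}, suppose that $R>0$, that
$(W,q,Q)$ is regular, and that \eqref{eq:pos} fails. Then
$\pe\,e^{nE_r(Q,R)}$ is $\Omega(n^{-1/2})$ if $R>\Rcr(Q)$, and
$\Omega(1)$ if $R\le\Rcr(Q)$. In particular, for every $K$, the bound
\eqref{eq:main} with prefactor \eqref{eq:alphaReg} fails for all large
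$n$.
\end{prop}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $(\bX,\bY,\overline{\bX})$ consist of $n$ independent copies of
$(X,Y,\overline{X})$, and define the pairwise error probability
\[
\pi(\bx,\by)\triangleq
\PP\big[q^n(\overline{\bX},\by)\ge q^n(\bx,\by)\big].
\]
Conditioning on the transmitted and received sequences and taking a union
bound over the $M-1\le e^{nR}$ other codewords gives the RCU bound
\cite{PPV,SMG},
\begin{equation}
\pe\le\EE\big[\min\{1,e^{nR}\pi(\bX,\bY)\}\big].\label{eq:rcu}
\end{equation}
Gallager's bound follows from \eqref{eq:rcu} by using the two
inequalities $\PP[L\ge1]\le\EE[L]$ and $\EE[\min\{1,L\}]\le\EE[L^\rho]$
for suitable $L\ge0$. We sharpen both in Section~\ref{sec:prelim}, and
repeat his argument with the sharper forms in Sections~\ref{sec:reg}
and~\ref{sec:irr}.

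\subsection{Preliminary Results}\label{sec:prelim}

We call a random variable $Z\ge0$ \emph{non-degenerate} if its support is
finite and contains at least two positive numbers.

Estimates of the following kind go back to Bahadur and Ranga Rao
\cite{BR}, and \eqref{eq:markov} is essentially \cite[Lemma~47]{PPV}
before the change of measure. What we add is a direct proof. It adapts a
classical device, familiar from the $\sqrt n$ bound on the total
influence of a monotone Boolean function \cite[Ch.~2]{ODonnell} and from
the concentration inequalities of Stein's method \cite{HoChen}.

\begin{lem}\label{lem:main}
For each non-degenerate $Z$, there is a constant $C(Z)$, depending only
on the law of $Z$, with the following property. Let $k\ge0$ and
$L=BZ_1\cdots Z_k$, where the factors are independent, each $Z_j$ is
distributed as $Z$, and $B\ge0$ has finite mean. Then
\begin{equation}
\PP[L\ge1]\le\frac{C(Z)}{\sqrt{k+1}}\,\EE[L],\label{eq:markov}
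\end{equation}
and for every $\rho\in(0,1)$,
\begin{equation}
\EE[\min\{1,L\}]\le\frac{C(Z^\rho)}{(1-\rho)\sqrt{k+1}}\,\EE[L^\rho].
\label{eq:min}
\end{equation}
\end{lem}
\begin{IEEEproof}
Choose $0<a<b$ in the support of $Z$, and set
\[
h(z)\triangleq\frac{\ind\{z=b\}}{b\,\PP[Z=b]}
-\frac{\ind\{z=a\}}{a\,\PP[Z=a]},
\]
so that $\EE[Zh(Z)]=0$. Let $Z_0$ be one more independent copy of $Z$.
Averaging over $Z_0$ first, we obtain
\begin{align}
\EE\big[h(Z_0)[Z_0L-a]^+\big]
&=\EE\big[[L-\tfrac ab]^+-[L-1]^+\big]\nonumber\\
&\ge\big(1-\tfrac ab\big)\PP[L\ge1].\label{eq:hinge}
\end{align}
The product $Z_0L$ is symmetric in $Z_0,\dots,Z_k$, so on the left we may
replace $h(Z_0)$ by $H\triangleq\frac1{k+1}\sum_{j=0}^kh(Z_j)$. By the
Cauchy--Schwarz inequality, the left-hand side is therefore at most
\begin{align}
\EE\big[|H|Z_0L\big]&\le\sqrt{\EE[Z_0L]\,\EE[H^2Z_0L]}\nonumber\\
&=\sqrt{\frac{\EE[Z]\,\EE[Zh(Z)^2]}{k+1}}\;\EE[L].\label{eq:cs}
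\end{align}
For the last step, expand $(k+1)^2\,\EE[H^2Z_0L]$: each of the $k+1$
diagonal terms equals $\EE[Zh(Z)^2]\,\EE[L]$, and each cross term has the
factor $\EE[Zh(Z)]=0$. Combining \eqref{eq:hinge} and \eqref{eq:cs}
proves \eqref{eq:markov} with
$C(Z)=\frac{b}{b-a}\sqrt{\EE[Z]\,\EE[Zh(Z)^2]}$.

To obtain \eqref{eq:min}, write
\[
\EE[\min\{1,L\}]=\int_0^1\PP\big[(L/u)^\rho\ge1\big]\,du,
\]
apply \eqref{eq:markov} with $Z^\rho$ in place of $Z$, and use
$\int_0^1u^{-\rho}du=1/(1-\rho)$.
\end{IEEEproof}

The second lemma records the routine facts that we need about the
optimization in \eqref{eq:Er}; the argument for attainment follows
\cite{SMG}.

\begin{lem}\label{lem:par}
In the setting of Theorem~\ref{thm:main}, we have $E_r(Q,R)>0$ and
$\hat\rho>0$, and some $s\ge0$ maximizes $E_0(Q,\hat\rho,s)$. If
$\hat\rho<1$, then $i_s(X,Y)$ is non-constant for any such $s$.
\end{lem}
\begin{IEEEproof}
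Take $s'$ with $\EE[i_{s'}(X,Y)]>R$. Then $E_0(Q,\rho,s')-\rho R$
vanishes at $\rho=0$ with positive slope, so $E_r(Q,R)>0$ and
$\hat\rho>0$. In the irregular case, every ratio with positive weight in
\eqref{eq:is} is $0$ or $1$, so $E_0(Q,\hat\rho,s)$ does not depend on
$s$. In the regular case, one such ratio exceeds $1$, so this continuous
function tends to $-\infty$ as $s\to\infty$. A maximizer exists in both
cases. Finally, if $i_s(X,Y)$ is constant, then $E_0(Q,\rho,s)-\rho R$ is
proportional to $\rho$. Its value at $\rho=1$ is $E_r(Q,R)/\hat\rho$,
which forces $\hat\rho=1$.
\end{IEEEproof}

From now on, $\rho=\hat\rho$, and $s$ is a maximizer, chosen positive
when \eqref{eq:pos} holds. We define
\begin{equation}
\Lambda\triangleq e^{nR}\prod_{j=1}^ne^{-i_s(X_j,Y_j)},
\end{equation}
so that $\EE[\Lambda^\rho]=e^{-nE_r(Q,R)}$.

\subsection{Proof for the Regular Case}\label{sec:reg}

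Suppose that \eqref{eq:regular} and \eqref{eq:pos} hold, and let
$N=N(\by)$ be the number of occurrences of $y^*$ in $\by$. Let
$U\triangleq q(\overline{X},y^*)^s$, and let $V$ have the law of
$e^{-i_s(X,Y)}$ given $Y=y^*$. Both are non-degenerate, by
\eqref{eq:zeros}, \eqref{eq:regular} and $s>0$.

For a fixed pair $(\bx,\by)$ of positive probability, we have
$\pi(\bx,\by)=\PP[L\ge1]$ with
\[
L=q^n(\bx,\by)^{-s}\prod_{j=1}^nq(\overline{X}_j,y_j)^s.
\]
The factors are independent, $N$ of them are copies of $U$, and
$\EE[L]=\prod_je^{-i_s(x_j,y_j)}$. Using \eqref{eq:markov} in
\eqref{eq:rcu}, with $C_1\triangleq C(U)$, gives
\begin{equation}
\pe\le\EE\bigg[\min\bigg\{1,\frac{C_1\Lambda}{\sqrt{N+1}}\bigg\}\bigg].
\label{eq:step1}
\end{equation}

Now condition on $\bY$. Then $N$ is fixed and the $X_j$ are independent,
so $C_1\Lambda/\sqrt{N+1}$ is again a product of independent factors, $N$
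of which are copies of $V$. If $\rho<1$, applying \eqref{eq:min} and
averaging over $\bY$ gives
\begin{equation}
\pe\le C_1^\rho C_2\,\EE\big[\Lambda^\rho(N+1)^{-\gamma}\big],
\label{eq:step2}
\end{equation}
where $\gamma=\frac12(1+\rho)$ and $C_2=C(V^\rho)/(1-\rho)$. If $\rho=1$,
then \eqref{eq:step2} holds with $\gamma=\frac12$ and $C_2=1$, by using
$\min\{1,t\}\le t$ in \eqref{eq:step1}.

It remains to average over $N$. Let $\EE^*$ denote expectation when the
pairs $(X_j,Y_j)$ are i.i.d.\ with law
\begin{equation}
P^*(x,y)\propto Q(x)W(y|x)e^{-\rho i_s(x,y)}.\label{eq:tilt}
\end{equation}
The expectation in \eqref{eq:step2} equals
$e^{-nE_r(Q,R)}\,\EE^*[(N+1)^{-\gamma}]$, where $N$ is now binomial with
parameters $n$ and $p\triangleq\sum_xP^*(x,y^*)>0$. We have
\begin{align*}
\EE^*\Big[\frac1{N+1}\Big]
&=\frac1{(n+1)p}\sum_{k=0}^n\binom{n+1}{k+1}p^{k+1}(1-p)^{n-k}\\
&\le\frac1{np}.
\end{align*}
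Since $\gamma\le1$, Jensen's inequality yields
\begin{equation}
\pe\le\frac{C_1^\rho C_2}{(np)^\gamma}\,e^{-nE_r(Q,R)},
\end{equation}
which proves \eqref{eq:alphaReg} with $K=C_1^\rho C_2\,p^{-\gamma}$.

\subsection{Proof for the Irregular Case}\label{sec:irr}

The following argument applies to every triple, and so also covers
regular triples for which \eqref{eq:pos} fails. The ordinary Markov
inequality gives $e^{nR}\pi(\bX,\bY)\le\Lambda$, and hence
$\pe\le\EE[\min\{1,\Lambda\}]$. If $\rho=1$, this is at most
$\EE[\Lambda]=e^{-nE_r(Q,R)}$. If $\rho<1$, then $Z=e^{-i_s(X,Y)}$ is
non-degenerate by Lemma~\ref{lem:par}, and \eqref{eq:min} with $k=n$
gives
\begin{equation}
\pe\le\frac{C(Z^\rho)}{(1-\rho)\sqrt{n+1}}\,e^{-nE_r(Q,R)}.
\end{equation}
This proves \eqref{eq:alphaIrr}, and with it Theorem~\ref{thm:main}.

\appendix

We prove Proposition~\ref{prop:sharp}. For this lower bound, we use
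Stirling's formula and the central limit theorem (CLT) in the following
form: standardized sums of independent, uniformly bounded variables
converge in law to the standard normal whenever the variances of the sums
tend to infinity.

Since \eqref{eq:pos} fails, Lemma~\ref{lem:par} shows that
$(\rho,s)=(\hat\rho,0)$ is optimal in \eqref{eq:Er}. We have
$i_0(x,y)=-\log\beta(y)$, where
$\beta(y)\triangleq\sum_{x:W(y|x)>0}Q(x)$. Given $(\bX,\bY)$, draw
$\widetilde X_1,\dots,\widetilde X_n$ independently, with
$\widetilde X_j$ distributed as $Q$ conditioned on $\{x:W(Y_j|x)>0\}$.
Define
\[
S\triangleq nR+\sum_{j=1}^n\log\beta(Y_j),\quad
D\triangleq\sum_{j=1}^n\log\frac{q(\widetilde X_j,Y_j)}{q(X_j,Y_j)}.
\]
By \eqref{eq:zeros}, $e^{nR}\pi(\bX,\bY)=e^S\,\PP[D\ge0\,|\,\bX,\bY]$.

If another codeword ties with or beats the transmitted one, an error
occurs with probability at least $\frac12$. Moreover,
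$1-(1-\pi)^{M-1}\ge\frac12\min\{1,(M-1)\pi\}$, and $M-1\ge\frac12e^{nR}$
for large $n$. Since $\min\{1,tg\}\ge g\min\{1,t\}$ for $g\in[0,1]$, it
follows that
\[
\pe\ge\tfrac18\,\EE\big[\min\{1,e^S\}\ind\{D\ge0\}\big].
\]
Changing the law of each $(X_j,Y_j)$ to \eqref{eq:tilt}, and keeping the
conditional law of $\widetilde X_j$, we obtain
\begin{equation}
\pe\,e^{nE_r(Q,R)}\ge\tfrac18\,\EE^*\big[w(S)\ind\{D\ge0\}\big],
\label{eq:lower}
\end{equation}
where $w(t)\triangleq\min\{e^{-\rho t},e^{(1-\rho)t}\}$.

At $(\hat\rho,0)$, the partial derivatives of $E_0(Q,\rho,s)-\rho R$ with
respect to $s$ and $\rho$ are $-\rho\,\EE^*[D]/n$ and $-\EE^*[S]/n$.
Optimality therefore gives
\begin{equation}
\EE^*[D]\ge0,\qquad\EE^*[S]\le0,\label{eq:means}
\end{equation}
with $\EE^*[S]=0$ if $\rho<1$.

Discard the output letters of probability zero under the marginal
$P_Y^*$, and let $d$ letters remain. For a constant $A$, call $\by$
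\emph{$A$-typical} if the count of each letter $y$ is within $A\sqrt n$
of $nP_Y^*(y)$. Given such a sequence, $D$ is a sum of independent,
uniformly bounded terms. Its conditional mean is at least $-O(\sqrt n)$
by \eqref{eq:means}. Its conditional variance is $\Omega(n)$, since each
occurrence of $y^*$ contributes a fixed positive amount. Applying the CLT
to the worst $A$-typical sequence of each length shows that
\begin{equation}
\min_{A\text{-typical }\by}\PP^*[D\ge0\,|\,\bY=\by]=\Omega(1).
\label{eq:Dpos}
\end{equation}

Suppose first that $\rho=1$, so that $w(S)=1$ when $S\le0$. By
\eqref{eq:means} and the CLT, $\PP^*[S\le0]\ge\frac12-o(1)$; this is
immediate if $S$ is constant. By Chebyshev's inequality, $\bY$ is
$A$-typical with probability at least $\frac34$ if $A$ is large. Since
$S$ is a function of $\bY$, \eqref{eq:Dpos} shows that the right-hand
side of \eqref{eq:lower} is $\Omega(1)$.

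Suppose now that $\rho<1$. By Lemma~\ref{lem:par}, there are letters
$y',y''$ with $\Delta\triangleq\log\beta(y')-\log\beta(y'')>0$. Choose
the counts of the other $d-2$ letters within $\sqrt n$ of their means,
which can be done in $\Omega(n^{(d-2)/2})$ ways. For each choice, $S$ is
an affine function of the count of $y'$ with slope $\Delta$. Because
$\EE^*[S]=0$, its zero lies within $O(\sqrt n)$ of $nP_Y^*(y')$. Rounding
this zero to an integer gives a vector of counts that has $|S|\le\Delta$
and is $A$-typical, with $A$ independent of $n$ and of the choice. By
Stirling's formula, each such vector has probability
$\Omega(n^{-(d-1)/2})$. Thus, with probability $\Omega(n^{-1/2})$, $\bY$
is $A$-typical and $w(S)\ge e^{-\Delta}$. By \eqref{eq:Dpos}, the
right-hand side of \eqref{eq:lower} is $\Omega(n^{-1/2})$. Since
$\hat\rho>0$, this is incompatible with \eqref{eq:alphaReg}, as is the
bound for $\rho=1$.

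\end{document}
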